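# Training-Time Batch Normalization Gains a Factor of Depth in Local Region Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with batch normalization (BN) are observed to have more affine regions near the data than networks without it. Qi et al. (2026) reduced this comparison, for one layer in general position, to two unproved hypotheses. We prove a comparison for the whole network that needs neither the hypotheses nor general position. Take a ReLU or leaky-ReLU network with Gaussian weights, $L\ge C$ hidden layers and width $n\ge CL$, and freeze its BN statistics on an arbitrary mini-batch. Every $d$-dimensional window around a batch point other than the centroid meets at least $c\,n^dL^{d+1}$ regions in expectation. This exceeds the expected count of every symmetrically initialized network without BN by a factor proportional to $L$. The result includes the standard initialization $\gamma=1$, $\beta=0$, and it persists at all times under Gibbs-preserving training with bounded loss and fixed temperature. The exponent $d+1$ cannot be improved: for equidistant batches and small random shifts, we prove a matching upper bound in the wide limit.

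## 1 Introduction

Batch normalization (Ioffe and Szegedy, 2015) is usually studied as an aid to optimization. In a continuous piecewise-affine (CPA) network it also has a geometric effect. Such a network divides its input space into affine regions, and the batch statistics help determine where their boundaries lie. Experiments show a finer partition around the data under BN (Balestriero and Baraniuk, 2022; Qi et al., 2026).

Qi et al. formalize this observation by counting the regions that meet a window. Their comparison theorem states that a BN layer has at least the expected count of a baseline layer, provided that it has at least as many expected window cuts and interior intersections. These two orderings are hypotheses. The theorem also requires general position, which fails at the standard initialization, and it reaches deeper layers only inside one region of the preceding layers. It gives no size for the gain. We therefore ask:

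> *Does BN provably refine the local partition of an entire deep network, and by how much?*

There are two obstacles. Deep switching sets are bent and dependent, so hyperplane counts do not apply across layers. Moreover, the exponential growth of gradients under BN does not settle the matter. The density of switches depends on the ratio of gradients to pre-activations, and away from the batch both can grow exponentially.

We establish the following results.

- **A comparison without ordering hypotheses.** At finite width, the expected local count under BN is at least $c\,n^dL^{d+1}$. This is at least a constant times $L$ times the baseline count (Theorem 8).
- **A comparison during training.** The factor $L$ remains at every time under Markov dynamics that preserve a Gibbs law, such as Metropolis-adjusted Langevin training (Corollary 9).
- **Optimality of the exponent.** For equidistant batches and small random shifts, the wide-limit count is $O(n^dL^{d+1})$. It drops to $O(n^dL^d)$ in windows that avoid the batch (Theorem 12).

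Section 2 discusses earlier work and Section 3 fixes the model. Section 4 contains the statements and proofs. Sections 5–7 interpret the results and state their limits.

## 2 Related Work

### 2.1 Batch Normalization and Sensitivity

Balestriero and Baraniuk (2022) show that BN with zero shift places the hyperplanes of each layer through the batch centroid. Qi et al. (2026), the closest work, allow learned shifts and introduce the frozen-batch comparison studied here. Their lower bound concerns a single layer and does not grow with depth.

Exponential gradient growth under BN was derived in mean-field theory by Yang et al. (2019), and Luther and Seung (2019) relate it to centering. Soleymani et al. (2026) construct normalized networks with exponentially large Lipschitz constants. Our Lemma 2 uses the centering mechanism as an ingredient. These works do not count regions.

### 2.2 Region Counts of Random Networks

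Specially chosen weights give exponentially many regions in the depth (Montúfar et al., 2014). For random networks without BN, Hanin and Rolnick (2019) obtain a local upper bound of order $(nL)^d$ under assumptions on gradients and biases. Özkan and Hirsch (2026) compute switch intensities of unnormalized Gaussian networks at fixed depth. Di Lillo et al. (2025) study level sets of infinite-width networks, whose volume can grow exponentially for suitable activations.

We use the Kac–Rice method (Azaïs and Wschebor, 2009), the standard device of conditioning Gaussian weights on the forward pass, and the classical association of cells with their extreme vertices. The passage to trained networks is the change-of-measure argument of Harel et al. (2025). The new part is the analysis across scales around a batch point, in Proposition 6 and Lemma 11.

## 3 Preliminaries and Geometric Framework

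### 3.1 Networks and activations

**Notation.** Vector norms are Euclidean and matrix norms are Frobenius unless indicated. We write $\operatorname{avg}_i$ and $\operatorname{var}_i$ for the empirical mean and variance over the batch.

**Networks.** The input dimension is $n_0=D$, and there are $L$ hidden layers of width $n_\ell=n$. For a fixed $\alpha\in[0,1)$ the activation is

$$\sigma(t)=\sqrt{2/(1+\alpha^2)}\,\max(t,\alpha t)=pt+q|t|,\qquad p^2+q^2=1,\quad p\ge q>0 .$$

With weights of variance $1/\text{fan-in}$, the prefactor gives the usual He scaling. Set $\sigma'(0)=1$. Then $\sigma(t)=\sigma'(t)t$ and

$$\sigma'(t)^2+\sigma'(-t)^2=2,\qquad |\sigma(t)-\sigma(t')|^2+|\sigma(-t)-\sigma(-t')|^2\le2|t-t'|^2. \tag{1}$$

**Baseline.** A *symmetric baseline* is a network of this shape without BN whose weights and biases are independent and symmetric about zero. Their laws are otherwise arbitrary.

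### 3.2 Batch normalization during training

**The frozen-batch map.** Fix a batch $x_1,\dots,x_M\in\mathbb R^D$ with centroid $\bar x$. Let $h_0(x)=x$, and define the centered representations

$$u_\ell(x)=n_\ell^{-1/2}\bigl(h_\ell(x)-\operatorname{avg}_ih_\ell(x_i)\bigr),\qquad u_{\ell,i}=u_\ell(x_i).$$

A unit of layer $\ell+1$ with weight vector $n_\ell^{-1/2}w$, scale $\gamma$ and shift $\beta$ has pre-activation

$$z(x)=g\,\langle w,u_\ell(x)\rangle+\beta,\qquad g=\frac{\gamma}{\sqrt{\varepsilon+\operatorname{avg}_i\langle w,u_{\ell,i}\rangle^2}} .$$

Its coordinate of $h_{\ell+1}(x)$ is $\sigma(z(x))$. Raw biases cancel and are omitted.

**Assumption 1 (Parameter law).** All parameters are independent. Each $w$ is standard Gaussian. Each $\beta$ is uniform on $[-s,s]$ for a fixed $s\ge0$. Each $\gamma$ has a fixed law on a compact subinterval of $(0,\infty)$, and $0<\varepsilon<\mathbb E\gamma^2/2$.

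The standard initialization is $s=0$, $\gamma=1$.

### 3.3 Local region counts

A *window* $B$ is a closed $d$-dimensional cube in a $d$-dimensional affine subspace $\mathcal S\subseteq\mathbb R^D$, where $1\le d\le D$. Interiors, gradients and volumes are taken in $\mathcal S$, with orthonormal basis $e_1,\dots,e_d$.

A *region* is a nonempty set of points of $\mathcal S$ on which all hidden pre-activations have prescribed nonzero signs. It is an open convex polyhedron. Let $N^{\rm BN}(B)$ and $N(B)$ count the regions meeting $\operatorname{int}B$ in the two models. For $d=D$ this is the local count of Qi et al., and $d<D$ covers slices.

**Assumption 2 (Window).** The interior of $B$ contains a batch point different from $\bar x$. We label it $x_1$.

Constants $c,C>0$ may change between occurrences. They may depend on the batch, the window, $\alpha$, $\varepsilon$, $s$ and the law of $\gamma$, but never on $n$ or $L$.

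**Layerwise quantities.** Let $\mathcal F_\ell$ be generated by the first $\ell$ layers. With $g$ the gain of a unit of layer $\ell+1$, put

$$V_\ell=\operatorname{avg}_i\|u_{\ell,i}\|^2,\qquad a_\ell=\mathbb E[g^2\mid\mathcal F_\ell],\qquad \Lambda_\ell=(a_0\cdots a_{\ell-1})^{1/2}.$$

Always $g\le C$ and $|z(x_i)|\le C$. Hence $\|u_{\ell,i}\|\le C$, and Jensen's inequality gives $c\le a_\ell\le C$.

Let $J_\ell(x)\in\mathbb R^{n_\ell\times d}$ be the Jacobian of $u_\ell$, computed by the chain rule. The rows of $J_{\ell+1}(x)$ are $n^{-1/2}g\,\sigma'(z(x))\,w^\top J_\ell(x)$. We call the span of the $u_{\ell,i}$ the *batch span*. Let $\Pi_\ell(x)$ project onto the orthogonal complement of the batch span and $u_\ell(x)$, and define the *residual matrix*

$$R_\ell(x)=J_\ell(x)^\top\Pi_\ell(x)J_\ell(x).$$

This is the covariance of $J_\ell(x)^\top w$ after the values of $\langle w,u_\ell(\cdot)\rangle$ on the batch and at $x$ have been revealed.

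## 4 Local Partition Geometry across Depth

The argument has three parts.

- Sections 4.1–4.4 reduce regions to intersections of switching sets and bound the intensity of these intersections near $x_1$. Assumptions 1 and 2 are in force.
- Section 4.5 deduces the comparison.
- Section 4.6 proves the matching upper bound.

### 4.1 Regions from interior intersections

Let $A=(b_1,\dots,b_d)$ be units in strictly increasing layers, called *marked* units. The *$A$-network* replaces $\sigma$ at the marked units by its negative branch $t\mapsto(p-q)t$. It keeps the batch means, batch vectors $u_{\ell,i}$ and gains of the original network. By induction over layers, the two networks agree at any input where the marked pre-activations of either one are nonpositive.

In the $A$-network, let $z_A=(z_{b_1},\dots,z_{b_d})$. Let $\Omega_{A,\delta}$ be the set of $x\in\mathcal S$ such that:

- $|z_{b_i}(x)|<\delta$ for every $i$;
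- each $\nabla z_{b_i}(x)$ is a positive multiple of a vector within $1/(4d)$ of $e_i$;
- $|z_b(x)|>\sqrt\delta$ for every unmarked unit $b$.

**Lemma 1 (Counting by intersections).** *For every compact $\Gamma\subset\operatorname{int}B$,*

$$\mathbb EN^{\rm BN}(B)\ge\limsup_{\delta\downarrow0}\,(2\delta)^{-d}\sum_A\int_\Gamma\mathbb E\bigl[\mathbf 1\{x\in\Omega_{A,\delta}\}\,|\det Dz_A(x)|\bigr]dx .$$

*Proof.* Fix the parameters. Prescribing the signs of the unmarked units in the $A$-network defines an open polyhedron $O$ on which $z_A$ is affine. Suppose that $O$ meets $\Omega_{A,\delta}$. Up to positive factors, the marked gradients on $O$ are the columns of $I+\Theta$, where the columns of $\Theta$ have norm at most $1/(4d)$. Thus $\det(I+\Theta)\ge(3/4)^d$. The Neumann series also shows that $e_1+\dots+e_d$ is a strictly positive combination of these gradients.

By a change of variables, the pair $(A,O)$ contributes at most one to

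$$Z_\delta=(2\delta)^{-d}\sum_A\int_{\Gamma\cap\Omega_{A,\delta}}|\det Dz_A| .$$

In particular, $Z_\delta$ has a deterministic bound independent of $\delta$.

Suppose that $(A,O)$ contributes for arbitrarily small $\delta$. Let $x^*$ be the zero of the affine extension of $z_A|_O$. It is within $O(\delta)$ of points of $O\cap\Gamma$ at which all unmarked pre-activations exceed $\sqrt\delta$ in absolute value. The $A$-network is Lipschitz, so $x^*\in O\cap\Gamma$.

The set $O\cap\{z_A<0\}$ is then a region of the original network meeting $\operatorname{int}B$. The sum of the coordinates has its unique maximum over the closure of this region at $x^*$. Hence the region determines $x^*$. It therefore determines $A$, as the set of units vanishing at $x^*$, and then $O$. Distinct pairs give distinct regions, so $\limsup_\delta Z_\delta\le N^{\rm BN}(B)$. Apply the reverse Fatou lemma. ∎

### 4.2 One normalized layer

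Condition on $\mathcal F_\ell$. For a vector $v\in\mathbb R^{n_\ell}$ and a unit of layer $\ell+1$, write

$$z[v]=g\langle w,v\rangle+\beta,\qquad Y_i=z[u_{\ell,i}],\qquad f(v)=\sigma(z[v])-\operatorname{avg}_i\sigma(Y_i).$$

The *flip* $(w,\beta)\mapsto(-w,-\beta)$ preserves the parameter law and $g$, and negates $z$.

**Lemma 2 (One-layer estimates).** *There are constants $V_*\in(0,V_0]$, $\lambda>1$ and $c_*\in(0,\|u_{0,1}\|/2]$ such that the following hold for all $v,v'$.*

*(i) We have $\mathbb E[g^2\sigma'(z[v])^2]=a_\ell$ and*

$$\mathbb E[g^2\sigma'(z[v])^2\langle w,v'\rangle^2]\le a_\ell\|v'\|^2,\qquad \mathbb E(f(v)-f(v'))^2\le a_\ell\|v-v'\|^2 .$$

*(ii) If $V_\ell\ge V_*$, then with probability at least $1-C/n$,*

$$V_*\le V_{\ell+1}\le\lambda^{-2}a_\ell V_\ell,\qquad n^{-1}\textstyle\sum_{j=1}^nf_j(v)^2\ge c_*^2 ,$$

*where $j$ indexes the units. This remains true if one unit has arbitrary parameters in the support of their law and is omitted from the last sum.*

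*(iii) If $\|v\|\ge c_*$, then $\mathbb P(|z[v]|\le t)\le C\sqrt t$ and $\mathbb P(z[v]z[v']\le0)\le C\|v-v'\|^{1/4}$.*

*Proof.* (i) In an eigenbasis of the batch covariance, $g^2$ is even in each $w_k$ and nonincreasing in $w_k^2$. Chebyshev's covariance inequality gives $\mathbb E[g^2w_k^2]\le a_\ell$, and the mixed terms vanish. Hence

$$\mathbb E[g^2\langle w,v'\rangle^2]\le a_\ell\|v'\|^2. \tag{2}$$

Now average over the flip and use (1).

(ii) Put $\nu=\operatorname{avg}_i\langle w,u_{\ell,i}\rangle^2$ and $\Xi=\operatorname{avg}_i|Y_i|-|\beta|\ge0$. Then $\mathbb E\nu=V_\ell$, $\mathbb E\nu^2\le3V_\ell^2$ and $\operatorname{var}_iY_i=g^2\nu$. Averaging over the flip gives

$$\Phi:=\mathbb E\operatorname{var}_i\sigma(Y_i)=p^2\,\mathbb E[g^2\nu]+q^2\,\mathbb E\operatorname{var}_i|Y_i|=\mathbb E[g^2\nu]-q^2\,\mathbb E\bigl[(\operatorname{avg}_i|Y_i|)^2-\beta^2\bigr].$$

By Cauchy–Schwarz, $\mathbb E[\nu/(\nu+\varepsilon)]\ge V_\ell/(3V_\ell+\varepsilon)$. Since $p^2\ge1/2$ and $\varepsilon<\mathbb E\gamma^2/2$, a small enough $V_*$ satisfies $\Phi\ge V_*+c$ whenever $V_\ell\ge V_*$.

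By Paley–Zygmund, $\nu\ge V_*/2$ with probability at least $1/12$. On this event $\operatorname{avg}_i|Y_i-\beta|\ge(g^2\nu/M)^{1/2}\ge c$. Independently, $|\beta|\le c/3$ with positive probability. Since $\Xi\ge\operatorname{avg}_i|Y_i-\beta|-2|\beta|$, we obtain

$$\mathbb P(\Xi\ge c)\ge c. \tag{3}$$

Together with (2), this gives $\Phi\le a_\ell V_\ell-q^2\mathbb E\Xi^2\le a_\ell V_\ell-c$. The variable $V_{\ell+1}$ is an average of $n$ bounded independent terms of mean $\Phi$, and $a_\ell V_\ell\le C$. Chebyshev's inequality proves the first claim.

If $\tilde f(v)$ denotes $f(v)$ after the flip, then

$$f(v)^2+\tilde f(v)^2=2p^2(z[v]-\beta)^2+2q^2\bigl(|z[v]|-\operatorname{avg}_i|Y_i|\bigr)^2\ge q^2\Xi^2 .$$

By (3), $\mathbb P(|f(v)|\ge c)\ge c$. Chebyshev's inequality for the indicators of these events proves the second claim. One exceptional unit changes the bounded averages by $O(1/n)$.

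(iii) If $s>0$, the first bound follows from the density of $\beta$. If $s=0$ and $t\le1$, the probability is at most $\mathbb P(g^{-1}>t^{-1/2})+\mathbb P(|\langle w,v\rangle|\le\sqrt t)\le C\sqrt t$. For the second bound, use

$$\mathbb P(z[v]z[v']\le0)\le C\sqrt t+C\|v-v'\|^2/t^2$$

with $t=\|v-v'\|^{1/2}$. ∎

### 4.3 Persistence and creation of residual rank

By Lemma 2(i), Jacobians grow at most at the rate $\Lambda_\ell$. The next lemma shows that a nondegenerate residual matrix keeps up with this same rate.

**Lemma 3 (Persistence).** *Let $n\ge CL$, and fix an input $x$ in the original network or an $A$-network. Each marked unit may have an arbitrary law given the preceding layers, independently of the rest of its layer. If $m\le L$ is a stopping time and $R_m(x)\succ0$, then with conditional probability at least $0.99$,*

$$\det\bigl(R_\ell(x)/\Lambda_\ell^2\bigr)\ge c\,\det\bigl(R_m(x)/\Lambda_m^2\bigr)\qquad(m\le\ell\le L).$$

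*Proof.* Consider one step, given $\mathcal F_\ell$ with $R_\ell\succ0$. The quadratic form of $R_{\ell+1}$ is a squared distance to a span, so deleting a coordinate can only decrease it. Delete the marked unit, if there is one.

For the other units, condition on $\gamma_j$, $\beta_j$ and $(I-\Pi_\ell)w_j$. This fixes the new span and the diagonal matrix $G$ with entries $n^{-1/2}g_j\sigma'(z_j(x))$. The new Jacobian is $G(Z_0+Z)R_\ell^{1/2}$, where $Z_0$ is fixed and $Z$ has independent standard Gaussian entries.

By Gram–Schmidt, $\det R_{\ell+1}/\det R_\ell$ is at least a product of $d$ squared distances. Given the earlier columns of $Z$, each is a noncentral Gaussian quadratic form $Q$ with matrix $GPG$. Here $P$ is a projection of corank at most $M+d$. Fix $\mu=C/n\ge\|G\|_{\rm op}^2$. The eigenvalues $\mu_i$ of $GPG$ lie in $[0,\mu]$, and their sum $\tau$ is at least $\operatorname{tr}G^2-(M+d)\mu$. Hence

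$$\mathbb Ee^{-tQ}\le\prod_i(1+2t\mu_i)^{-1/2}\le(1+2t\mu)^{-\tau/(2\mu)} .$$

Integration over $t>0$ gives $\mathbb EQ^{-1}\le(\tau-2\mu)^{-1}$ when $\tau>2\mu$.

Put $U=(\operatorname{tr}G^2-(M+d+2)\mu)/a_\ell$. When $U>0$, the conditional mean of $\det R_\ell/\det R_{\ell+1}$ is therefore at most $(a_\ell U)^{-d}$. By Lemma 2(i), $\mathbb EU=1+O(1/n)$ and $\operatorname{Var}U\le C/n$. The event $\mathcal E_\ell=\{U\ge1/2\}$ thus fails with probability at most $C/n$. Since

$$\mathbf 1\{U\ge1/2\}\,U^{-d}\le1-d(U-1)+C(U-1)^2,$$

we obtain

$$\mathbb E\bigl[\mathbf 1_{\mathcal E_\ell}\det R_\ell/\det R_{\ell+1}\mid\mathcal F_\ell\bigr]\le(1+C/n)\,a_\ell^{-d}.$$

Consequently $(1+C/n)^{m-\ell}\Lambda_\ell^{2d}/\det R_\ell$, set to zero after the first failure of an event $\mathcal E_j$, is a nonnegative supermartingale. Its maximal inequality and a union bound over the $\mathcal E_j$ prove the claim. ∎

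**Lemma 4 (Rank at the batch point).** *There is $c>0$ such that $\mathbb P(R_2(x_1)\succeq cI)\to1$ as $n\to\infty$.*

*Proof.* For a first-layer unit, consider the random variables

$$\phi_i=f(u_{0,i}),\qquad \psi_v=g\,\sigma'(Y_1)\langle w,J_0v\rangle\quad(v\in\mathbb R^d),$$

and let $\mathcal H\subset L^2$ be their span. Since $x_1\ne\bar x$, we have $Y_1\ne0$ almost surely. Also $\phi_1\ne0$, because its odd part under the flip is $pg\langle w,u_{0,1}\rangle$.

For $v\ne0$, the variable $\psi_v$ is not a multiple of $\phi_1$. Indeed, suppose $\psi_v=\kappa\phi_1$. The odd parts give $J_0v=\kappa u_{0,1}$, so $\kappa\neq0$. The even parts then give $\operatorname{avg}_i|Y_i|=\beta\operatorname{sgn}Y_1$, which contradicts (3).

Let $T_n:\mathcal H\to\mathbb R^n$ be evaluation at the $n$ first-layer units, divided by $\sqrt n$. Then $u_{1,i}=T_n\phi_i$, $J_1(x_1)v=T_n\psi_v$, and $T_n^\top T_n\to I$ in probability. For a second-layer unit put $\omega=T_n^\top w$. Its centered batch outputs $\hat\phi_i$ and its derivatives at $x_1$,

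$$\hat\psi_v=g\,\sigma'(g\langle\omega,\phi_1\rangle+\beta)\,\langle\omega,\psi_v\rangle,$$

are functions of $(\omega,\gamma,\beta)$ that do not depend on $n$ and grow at most linearly.

The $\hat\phi_i$ are continuous. For $v\ne0$, the function $\hat\psi_v$ jumps across the switching surface at any point with $\beta=0$, $\omega\perp\phi_1$ and $\langle\omega,\psi_v\rangle\ne0$. Such points exist by the preceding argument. So $\hat\psi_v$ is not almost surely a combination of the $\hat\phi_i$.

The linear relations among the $\hat\phi_i$ are the same for all nondegenerate Gaussian laws of $\omega$. Choose a basis among them and append $\hat\psi_{e_1},\dots,\hat\psi_{e_d}$. The empirical Gram matrix of this family converges in probability to a positive definite matrix, and $R_2(x_1)$ is its Schur complement. ∎

Lemma 4 does not extend to nearby points by continuity. For $x$ close to $x_1$, the values at $x$ and $x_1$ almost determine the derivative in the direction $x-x_1$. The next lemma restores this direction once $x$ has separated from the batch.

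**Lemma 5 (Creation of rank).** *Let $\theta\in(0,1)$ and $\ell\ge1$, and suppose that layer $\ell+1$ has no marked unit. Suppose that the $d+1$ singular values of $[J_\ell(x)/\Lambda_\ell,\ u_\ell(x)]$ lie in $[\theta,1/\theta]$, and that $u_\ell(x)$ is at distance at least $\theta$ from the batch span. Then*

$$R_{\ell+1}(x)\succeq c(\theta)\Lambda_{\ell+1}^2I$$

*with conditional probability tending to one as $n\to\infty$, uniformly over $\ell$ and all such states.*

*Proof.* Write $\hat J=J_\ell(x)/\Lambda_\ell$ and $u=u_\ell(x)$. After a rotation, all the vectors lie in $\mathbb R^M\oplus\mathbb R^{d+1}$, the batch vectors lie in the first summand, and the second component of $u$ has norm at least $\theta$. These configurations form a compact set. Split the relevant coordinates of $w$ as $(w',w'')$, and define

$$\zeta=\bigl(g\,\sigma'(z[u])\,w^\top\hat J,\ f(u)\bigr),\qquad \Sigma=\mathbb E\operatorname{Cov}(\zeta\mid w',\gamma,\beta).$$

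Since $z[u]\ne0$ almost surely, dominated convergence shows that $\Sigma$ is continuous in the configuration.

Let $(v,\kappa)$ be in the kernel of $\Sigma$. For almost every $(w',\gamma,\beta)$, the function

$$w''\mapsto\sigma'(z[u])\bigl(g\langle w,\hat Jv+\kappa u\rangle+\kappa\beta\bigr)$$

is then almost everywhere constant. The bracket is affine in $w''$. The first factor takes the distinct values $p+q>0$ and $p-q$ on two complementary half-spaces. So the bracket is constant, and this constant is zero. Replacing $w$ by $-w$ and subtracting gives $\hat Jv+\kappa u=0$, hence $(v,\kappa)=0$. By compactness, $\Sigma\succeq c(\theta)I$.

The matrix $Z=[J_{\ell+1}(x)/\Lambda_\ell,\ u_{\ell+1}(x)]$ has independent rows $n^{-1/2}\zeta_j$. Let $\mathcal G$ be generated by all $(w'_j,\gamma_j,\beta_j)$, and write $\bar Z=\mathbb E[Z\mid\mathcal G]$ and $\tilde Z=Z-\bar Z$. The projection $P$ onto the new batch span is $\mathcal G$-measurable and has rank at most $M$.

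The $\zeta_j$ have uniformly bounded fourth moments. Hence $\tilde Z^\top\tilde Z=\Sigma+o_{\mathbb P}(1)$ and $\|\bar Z\|=O_{\mathbb P}(1)$, and $\tau:=\max_j\operatorname{tr}\operatorname{Cov}(\zeta_j\mid\mathcal G)=O_{\mathbb P}(\sqrt n)$. Conditional independence gives

$$\mathbb E[\|P\tilde Z\|^2\mid\mathcal G]\le M\tau/n,\qquad \mathbb E[\|\bar Z^\top(I-P)\tilde Z\|^2\mid\mathcal G]\le\|\bar Z\|^2\tau/n .$$

Therefore $Z^\top(I-P)Z\succeq\Sigma-o_{\mathbb P}(1)I$, uniformly. Its Schur complement with respect to the last coordinate is $R_{\ell+1}(x)/\Lambda_\ell^2$. Finally, $\Lambda_{\ell+1}\le C\Lambda_\ell$. ∎

### 4.4 Intersections at every scale around a batch point

**Proposition 6 (Local intensity).** *There are $\rho_0,c,C>0$ with the following property. Let $L\ge C$, $n\ge CL$ and $0<\delta\le\delta_0(n,L)$. If all marked layers lie in $(L/2,L]$, and $x\in\mathcal S$ is at distance $\rho\in[\lambda^{-L/4},\rho_0]$ from $x_1$, then*

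$$\mathbb E\bigl[\mathbf 1\{x\in\Omega_{A,\delta}\}\,|\det Dz_A(x)|\bigr]\ge c\,(\delta/\rho)^d .$$

*Proof.* Work in the $A$-network. Put $e=(x-x_1)/\rho$ and

$$X_\ell=\bigl[J_\ell(x),\ (u_\ell(x)-u_{\ell,1})/\rho\bigr],\qquad X^\circ_\ell=J_\ell(x_1)\,[I_d,\ e].$$

We use $X_\ell^\circ$ only for $\ell\le L/2$, where no unit is marked. Note that $X_0=X_0^\circ$. We will choose constants in the order $K,c_1,t_0,c_2,\rho_0$, then take $L$ and $n/L$ large, and finally take $\delta$ small.

*Step 1: Forcing the marked units to switch.* Call level $\ell$ *admissible* if

$$\Lambda_\ell\rho\ge1,\qquad\|X_\ell\|\le K\Lambda_\ell,\qquad R_\ell(x)\succeq c_2\Lambda_\ell^2I .$$

For a marked unit $b_i$ in layer $\ell+1$, let

$$H_i=\Bigl\{|z(x)|<\delta,\quad\|(I-\Pi_\ell(x))w\|\le2,\quad\|J_\ell(x)^\top w/\Lambda_\ell-e_i\|\le\tfrac1{4d}\Bigr\}.$$

On $H_i$ we have $g\ge c$. We claim that at an admissible level,

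$$\mathbb P(H_i\mid\mathcal F_\ell)\ge c(K,c_2)\,\frac{\delta}{\Lambda_\ell\rho}. \tag{4}$$

Indeed, $\|u_\ell(x)\|\le(C+K)\Lambda_\ell\rho$, and $I-\Pi_\ell(x)$ has rank at most $M$. If $s=0$, restrict the coordinate of $w$ along $u_\ell(x)$ to a centered interval of length $c\delta/(\Lambda_\ell\rho)$. If $s>0$, use an interval of length $c/(\Lambda_\ell\rho)$, so that $g|\langle w,u_\ell(x)\rangle|\le s$, and require $\beta$ to lie within $\delta$ of $-g\langle w,u_\ell(x)\rangle$. In both cases, restrict the remaining coordinates of $(I-\Pi_\ell(x))w$ to the unit ball. This gives the first two conditions with probability at least $c\delta/(\Lambda_\ell\rho)$.

Given these variables, $J_\ell(x)^\top w/\Lambda_\ell$ is Gaussian. Its mean has norm at most $2K$, and its covariance lies between $c_2I$ and $K^2I$. So the third condition has probability bounded below, which proves (4).

Define a law $\mathbb Q$ by generating the layers in order, with each $b_i$ conditioned on $H_i$. If a marked unit follows an inadmissible level, abort the run. The statements below concern the layers generated under $\mathbb Q$. Their probability estimates do not use the constant in (4).

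*Step 2: Growth of $\Lambda_\ell$.* For small $\rho_0$ we have $\|u_0(x)\|\ge c_*$. By Lemma 2(ii), outside an event of probability $CL/n\le0.01$, all levels satisfy

$$V_*\le V_\ell\le\lambda^{-2}a_{\ell-1}V_{\ell-1}\ \ (\ell\ge1),\qquad\|u_\ell(x)\|\ge c_*,\qquad\|u_{\ell,1}\|\ge c_* . \tag{5}$$

Multiplying the variance inequalities gives

$$\Lambda_m/\Lambda_\ell\ge c\,\lambda^{m-\ell}\qquad(m\ge\ell). \tag{6}$$

For large $L$, it follows that $\Lambda_\ell\rho\ge1$ whenever $\ell\ge\lfloor L/2\rfloor-1$.

*Step 3: Size of the Jacobians.* By Lemma 2(i), $\|X_\ell^\circ\|^2/\Lambda_\ell^2$ is a supermartingale. So is $\|X_\ell\|^2/\Lambda_\ell^2$, apart from the contributions of the marked rows. Each marked row contributes at most $C/n$, with $C$ independent of $K$, because $H_i$ holds, $|z(x_1)|\le C$ and $\Lambda_\ell\rho\ge1$. By the maximal inequality, we can choose $K$ so that

$$\|X_\ell\|\le K\Lambda_\ell\ \ (\ell\le L),\qquad\|X_\ell^\circ\|\le K\Lambda_\ell\ \ (\ell\le L/2) \tag{7}$$

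outside an event of probability $0.01$.

Lemmas 4 and 3 bound $\det(R_\ell(x_1)/\Lambda_\ell^2)$ from below, while (7) bounds the eigenvalues from above. Outside a further event of probability $0.02$, there is therefore a constant $c_1>0$ with

$$R_\ell(x_1)\succeq c_1^2\Lambda_\ell^2I\qquad(2\le\ell\le L/2). \tag{8}$$

*Step 4: Linearization until separation.* Let $k$ be the first level with $\Lambda_k\rho\ge t_0$, where $t_0\le1$ is chosen below. For small $\rho_0$, we have $k\ge2$ and $\Lambda_k\rho\le Ct_0$. On (5), also $k+1\le L/2$.

Put $\Delta_\ell=X_\ell-X_\ell^\circ$. If a unit satisfies $z(x)z(x_1)>0$, its row of $\sqrt n\,\Delta_{\ell+1}$ is exactly $g\,\sigma'(z(x_1))\,w^\top\Delta_\ell$. Otherwise that row has norm at most $C(\|w^\top X_\ell\|+\|w^\top X_\ell^\circ\|)$. While (5) and (7) hold, Lemma 2(iii) bounds the probability of the second case by $C(K\Lambda_\ell\rho)^{1/4}$. Lemma 2(i) and Cauchy–Schwarz give

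$$\mathbb E_{\mathbb Q}\Bigl[\frac{\|\Delta_{\ell+1}\|^2}{\Lambda_{\ell+1}^2}\Bigm|\mathcal F_\ell\Bigr]\le\frac{\|\Delta_\ell\|^2}{\Lambda_\ell^2}+C(K)\,(\Lambda_\ell\rho)^{1/8}.$$

Stop at $k$ or at the first failure of (5) or (7). By (6), the error terms sum to at most $C(K)t_0^{1/8}$. For small $t_0$, Markov's inequality gives

$$\|\Delta_k\|\le c_1\Lambda_k/2 \tag{9}$$

outside a further event of probability $0.01$.

*Step 5: Full rank after separation.* Let $P^\perp$ project off the batch span at level $k$. By (7)–(9),

$$\|P^\perp J_k(x)v\|\ge\tfrac12c_1\Lambda_k\|v\|,\qquad\tfrac12c_1t_0\le\|P^\perp u_k(x)\|\le CKt_0 .$$

Thus $y=J_k(x)v/\Lambda_k+\kappa u_k(x)$ satisfies both

$$\|y\|\ge\tfrac12c_1\|v\|-CKt_0|\kappa|\qquad\text{and}\qquad\|y\|\ge c_*|\kappa|-K\|v\| .$$

Add $4K/c_1$ times the first inequality to the second. For small $t_0$ this gives $\|y\|\ge c(\|v\|+|\kappa|)$.

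Lemma 5 now applies at level $k$ with a constant $\theta$. Apply Lemma 3 from level $k+1$, and use (7) as before. Outside a further event of probability $0.02$,

$$R_\ell(x)\succeq c_2\Lambda_\ell^2I\qquad(k<\ell\le L).$$

This fixes $c_2$. On the events retained so far, every generated level $\ell\ge\lfloor L/2\rfloor$ is admissible, so the run is not aborted.

*Step 6: Returning to the original law.* By (5) and Lemma 2(iii), we lose probability at most $CnL\delta^{1/4}$ by requiring $|z_b(x)|>\sqrt\delta$ for all unmarked units. For small $\delta$, the run is therefore completed with $x\in\Omega_{A,\delta}$ with $\mathbb Q$-probability at least $1/2$.

Let $\ell_i+1$ be the layer of $b_i$. On this event, (4) shows that the likelihood ratio of $\mathbb P$ to $\mathbb Q$ is at least $c\prod_i\delta/(\Lambda_{\ell_i}\rho)$. Also $|\det Dz_A(x)|\ge c\prod_i\Lambda_{\ell_i}$. The factors $\Lambda_{\ell_i}$ cancel, and the proposition follows. ∎

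### 4.5 Comparison of expected local counts

We need an auxiliary bound for the baseline. Its order is due to Hanin and Rolnick (2019), whose Remark 1 also predicts the leading constant. We include a symmetrization proof to cover our assumptions and claim no novelty for it.

**Lemma 7 (Baseline count).** *Every symmetric baseline satisfies $\mathbb EN(B)\le3(nL)^d$.*

*Proof.* Fix a sign vector $\varsigma$. Replace each activation by the linear branch prescribed by $\varsigma$, and let $\varphi_b$ be the resulting affine pre-activations. The vector $\varsigma$ occurs at $x$ exactly when $\varsigma_b\varphi_b(x)>0$ for all $b$.

Given signs $\eta_b$, multiply the bias of $b$ by $\eta_b$ and the weight from $b'$ to $b$ by $\eta_b\eta_{b'}$, with $\eta=1$ on the inputs. This preserves the parameter law and sends $\varphi_b$ to $\eta_b\varphi_b$. So the family $(\varphi_b)$ attains each of the $2^{nL}$ strict sign vectors on $\operatorname{int}B$ with the same probability.

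A family of $nL$ affine functions attains at most $\sum_{k\le d}\binom{nL}k\le3(nL)^d$ strict sign vectors. Hence $\varsigma$ occurs with probability at most $3(nL)^d2^{-nL}$. Sum over $\varsigma$. ∎

**Theorem 8 (BN gains a factor of depth).** *Under Assumptions 1 and 2, there are $c,C>0$ such that, for all $L\ge C$ and $n\ge CL$,*

$$\mathbb EN^{\rm BN}(B)\ge c\,n^dL^{d+1}.$$

*Consequently, every symmetric baseline of the same width and depth satisfies*

$$\mathbb EN^{\rm BN}(B)\ge\tfrac c3\,L\;\mathbb EN(B).$$

*Proof.* Decrease $\rho_0$ so that $\Gamma=\{x\in\mathcal S:\lambda^{-L/4}\le\|x-x_1\|\le\rho_0\}$ lies in $\operatorname{int}B$. There are $\binom{\lceil L/2\rceil}{d}n^d$ choices of $A$ with all layers in $(L/2,L]$. For large $L$, Lemma 1 and Proposition 6 give

$$\mathbb EN^{\rm BN}(B)\ge c\,(nL)^d\int_{\lambda^{-L/4}}^{\rho_0}\frac{d\rho}{\rho}\ge c\,n^dL^{d+1}.$$

The second claim follows from Lemma 7. ∎

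The batch may contain repeated or collinear points, and the window may have any fixed positive radius. The constants do not involve raw biases, and they are unchanged when the batch and window are translated together.

We now allow training. For either model, let $\mathsf P_0$ be the initial law of all parameters, including the output layer. Let $\mathcal L$ be a measurable training loss with values in $[0,1]$. Call training *Gibbs-preserving at temperature $T>0$* if it is a Markov process started from $\mathsf P_0$ whose transitions preserve the measure $e^{-\mathcal L/T}\mathsf P_0$. Metropolis-adjusted Langevin dynamics is an example. The parameters $\gamma$ and $\beta$ can be learned within the supports of their initial laws.

**Corollary 9 (Comparison during training).** *In the setting of Theorem 8, let both models undergo Gibbs-preserving training at temperature $T$. Then, at all times $t,t'$,*

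$$\mathbb EN_t^{\rm BN}(B)\ge c\,e^{-1/T}n^dL^{d+1}\ge\tfrac c3\,e^{-2/T}L\;\mathbb EN_{t'}(B).$$

*Proof.* We follow the idea of Harel et al. (2025). The invariant measure $\mathsf G=e^{-\mathcal L/T}\mathsf P_0$ satisfies $\mathsf G\le\mathsf P_0\le e^{1/T}\mathsf G$. Markov transitions preserve the order of measures, so $\mathsf G\le\mathsf P_t\le e^{1/T}\mathsf G$. Hence $e^{-1/T}\mathsf P_0\le\mathsf P_t\le e^{1/T}\mathsf P_0$. Apply Theorem 8 and Lemma 7. ∎

### 4.6 Sharpness of the depth exponent

In this subsection $\gamma=1$, $s>0$, and the batch consists of $M\ge2$ distinct, pairwise equidistant points. The window is arbitrary.

Define the infinite-width recursion by keeping $u_0$ and setting $u_{\ell+1}(x)=f(u_\ell(x))\in L^2$. Here $\langle w,\cdot\rangle$ is the standard Gaussian process on the space containing $u_\ell$. The symbols $a_\ell$, $V_\ell$ and $\Lambda_\ell$ now denote the deterministic quantities of this recursion. Let $r_\ell(x)$ be the distance from $u_\ell(x)$ to the batch span.

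By permutation symmetry, the $u_{\ell,i}$ form a centered regular simplex at every level. It is nondegenerate, since $V_{\ell+1}\ge p^2\,\mathbb E[g^2\nu]>0$.

**Lemma 10 (Upper intensity).** *For every $L$,*

$$\limsup_{n\to\infty}n^{-d}\,\mathbb EN^{\rm BN}(B)\le C\int_B\Bigl(\sum_{\ell<L}\frac{\Lambda_\ell}{1+r_\ell(x)}\Bigr)^ddx .$$

*Proof.* Condition successively on the shifts. At a fixed input, $k+1$ given units all satisfy $|z|<\delta$ with probability at most $(\delta/s)^{k+1}$. A $k$-face of $B$ has a $\delta$-net of size $O(\delta^{-k})$, and the network is Lipschitz. Restricting to each bound on the Lipschitz constant and letting $\delta\downarrow0$, we see that almost surely no $k+1$ units vanish together on a $k$-face.

For each counted region, choose a vertex of the intersection of its closure with $B$. At most $2^d$ regions choose a corner of $B$. Any other vertex lies in the relative interior of a $k$-face $F$ with $k\ge1$. Exactly $k$ units vanish there. Near the vertex, they map the part of the region in $F$ affinely and bijectively onto the corner of an orthant. Change of variables, Hadamard's inequality and Fatou's lemma give

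$$\mathbb EN^{\rm BN}(B)\le2^d+\sum_{k=1}^d\sum_{\dim F=k}\sum_{|A|=k}\liminf_{\delta\downarrow0}\int_F\delta^{-k}\,\mathbb E\prod_{b\in A}\mathbf 1\{|z_b(x)|<\delta\}\|\nabla z_b(x)\|\,dx .$$

Here $A$ ranges over all sets of $k$ units of the original network.

Layer by layer, substitute $\tau_b=z_b(x)/\delta$ for the integration variable $\beta_b$, $b\in A$. For $\delta\le1$, the integrand is at most

$$s^{-k}\,\mathbb E^*\prod_{b\in A}\mathbf 1\{g_b|\langle w_b,u\rangle|\le s+1\}\;g_b\|J^\top w_b\|, \tag{10}$$

where $u$ and $J$ are the finite-width representation and Jacobian feeding $b$. Under $\mathbb E^*$, each $\tau_b$ is uniform on $[-1,1]$, and $\beta_b$ equals $\delta\tau_b-g_b\langle w_b,u\rangle$ clipped to $[-s,s]$. All other parameters keep their law.

Since $\|J_{\ell+1}\|^2\le Cn^{-1}\sum_j\|J_\ell^\top w_j\|^2$, all moments of the product in (10) are bounded uniformly in $n,A,x,\delta$ at fixed $L$. The faces with $k<d$ therefore contribute $O(n^{d-1})$.

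Now take $k=d$ and fix $x$. Only $d$ units have modified shifts. By the law of large numbers, applied layer by layer, the Gram matrix of the batch vectors and the representation of $x$ converges in probability to its infinite-width value. The limiting batch Gram matrix has the maximal rank $M-1$, so the distance $r$ to the batch span converges to $r_\ell(x)$. By Lemma 2(i), also $\|J_\ell\|\le2\Lambda_\ell$ with probability tending to one. These limits are uniform in $A$ and $\delta$. By the moment bound, we may impose $\|J_\ell\|\le2\Lambda_\ell$ and $r\ge r_\ell(x)/2$ at every level, at a cost $o(1)$.

Given the preceding layers, each factor in (10) has mean at most $C\|J\|/(1+r)$. For $r\le1$ this is immediate. For $r>1$, integrate the Gaussian coordinate $\xi$ along the component of $u$ orthogonal to the batch span. The gain does not depend on $\xi$, the indicator confines $\xi$ to an interval of length $2(s+1)/(gr)$, and $(1+|\xi|)e^{-\xi^2/2}$ is bounded.

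Condition successively, sum over $A$, and use the uniform bound on (10) to pass the limit superior through the integral over $x$. ∎

**Lemma 11 (Escape from the batch).** *There is $\varepsilon_0=\varepsilon_0(M,\alpha)>0$ such that, if $0<\varepsilon,s\le\varepsilon_0$, then*

$$r_\ell(x)\ge c\,\Lambda_\ell\,\rho(x)\qquad(x\in B,\ \ell\ge1),\qquad\text{where }\rho(x)=\min_i\|x-x_i\| .$$

*Proof.* *The first layer.* Let $x$ be outside the batch. Choose a small $w$ with $\langle w,x-x_i\rangle\ne0$ for all $i$. As a function of $\beta\in(-s,s)$, $\sigma(z(x))$ has a kink at a point where every $\sigma(Y_i)$ is locally affine. All these functions are continuous in $(w,\beta)$, so $r_1(x)>0$.

By dominated convergence, $x\mapsto u_1(x)$ is differentiable in $L^2$ at each $x_i$. Its derivative in a direction $v\ne0$ is $g\sigma'(Y_i)\langle w,v\rangle/\sqrt D$. This function jumps in $\beta$ and so lies outside the batch span. Hence $r_1(x)\ge c\|x-x_i\|$ near $x_i$. Continuity and compactness give $r_1\ge c\rho$ on $B$.

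*The growth rate.* Put $\vartheta=1-2q^2/\pi$, and let $\chi$ have the law $\chi^2_{M-1}/(M-1)$. For a regular simplex, $\nu=V_\ell\chi$ and $Y_i-\beta=(\nu/(\nu+\varepsilon))^{1/2}\omega_i$. Here $\omega$ is symmetric and independent of $\chi$, with $\operatorname{avg}_i\omega_i=0$ and $\operatorname{avg}_i\omega_i^2=1$, and each $\sqrt\chi\,\omega_i$ is standard Gaussian. Since $\mathbb E\sqrt\chi\le1$, we have $\mathbb E|\omega_i|\ge\sqrt{2/\pi}$. Thus

$$\mathbb E\operatorname{var}_i\sigma(\omega_i)=1-q^2\,\mathbb E(\operatorname{avg}_i|\omega_i|)^2\le\vartheta .$$

The activation is positively homogeneous and $\sqrt2$-Lipschitz, so $\sqrt{V_{\ell+1}}\le\sqrt\vartheta+\sqrt2s$. For $\ell\ge1$ it follows that

$$\vartheta a_\ell\ge\mathbb E\frac{\vartheta}{\varepsilon+(\sqrt\vartheta+\sqrt2s)^2\chi}.$$

As $\varepsilon,s\downarrow0$, the right side increases to $\mathbb E\chi^{-1}\in(1,\infty]$. Choose $\varepsilon_0<1/2$ so that $\vartheta a_\ell\ge\lambda_1^2>1$ for all $\ell\ge1$.

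*The loss in one layer.* Fix $x$ and $\ell\ge1$ with $r=r_\ell(x)>0$. Write $\langle w,u_\ell(x)\rangle=\kappa\zeta+r\xi$, where $\kappa$ is the norm of the component in the batch span and $\zeta,\xi$ are independent standard Gaussians. Define $\eta_\ell$ by $r_{\ell+1}^2=a_\ell r^2(1-\eta_\ell)$. We claim that

$$\eta_\ell\le\min\Bigl\{\frac{2q^2}\pi,\ Cr,\ \frac{C(1+r)}\kappa,\ \frac{C(1+r+\kappa)}{r^2}\Bigr\}. \tag{11}$$

Let $\mathcal G$ be generated by $\beta$ and the batch-span coordinates of $w$. The new batch vectors are $\mathcal G$-measurable. Averaging over the flip therefore gives

$$r_{\ell+1}^2\ge\mathbb E\operatorname{Var}(\sigma(z(x))\mid\mathcal G)=r^2\Bigl(a_\ell-q^2\,\mathbb E\Bigl[g^2\,\Psi\Bigl(\frac{\kappa\zeta+\beta/g}{r}\Bigr)\Bigr]\Bigr),$$

where $\Psi(t)=1-\operatorname{Var}|t+\xi|=4\,\mathbb E(\xi+t)_+\,\mathbb E(\xi-t)_+$. The function $t\mapsto\mathbb E(\xi+t)_+$ is a convolution of log-concave functions and hence log-concave. So $\Psi\le\Psi(0)=2/\pi$, which is the first bound in (11).

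We also have $\Psi(t)\le Ce^{-|t|}$. Integration over $\beta$ gives the second bound.

For the third, $1/g\le C(1+|\zeta|+\|w'\|)$, where $w'$ collects the other batch-span coordinates. For large $\kappa$ this gives $|\kappa\zeta+\beta/g|\ge\kappa|\zeta|/2-C(1+\|w'\|)$. Integrate over $\zeta$ and then over $w'$. For bounded $\kappa$ the third bound is trivial.

For the fourth, let $z_0=gr\xi+\beta$. Permutations of the batch act orthogonally on its span and preserve the law of $w$. They fix $\sigma(z_0)-\operatorname{avg}_i\sigma(Y_i)$ and permute the new batch vectors, which sum to zero. This fixed variable is therefore orthogonal to the new batch span. By (1), the projection of $u_{\ell+1}(x)$ onto that span has squared norm at most

$$\mathbb E(\sigma(z(x))-\sigma(z_0))^2\le\kappa^2\,\mathbb E[g^2\zeta^2].$$

On the other hand, $\mathbb E\sigma(z(x))^2=\mathbb Ez(x)^2$ and $\operatorname{avg}_i\sigma(Y_i)$ is bounded. So

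$$\|u_{\ell+1}(x)\|^2\ge a_\ell r^2+\kappa^2\,\mathbb E[g^2\zeta^2]-C(1+r+\kappa).$$

Subtracting proves (11).

*Summing the losses.* For $r\ge1$, use the third bound when $\kappa\ge r^{3/2}$ and the fourth otherwise. This yields $\eta_\ell\le C\min(r_\ell,r_\ell^{-1/2})$. The first bound gives $r_{\ell+1}\ge\lambda_1r_\ell$. Hence $\sum_\ell(\eta_\ell)_+\le C$, uniformly in $x$. Since each $\eta_\ell\le1/\pi$, the products of the factors $1-\eta_\ell$ are bounded below. Therefore $r_\ell\ge c\Lambda_\ell r_1\ge c\Lambda_\ell\rho$. ∎

**Theorem 12 (Optimality of the exponent).** *Let the batch consist of $M\ge2$ distinct equidistant points, let $\gamma=1$, and let $0<\varepsilon,s\le\varepsilon_0(M,\alpha)$. For every window $B$ and every $L\ge1$,*

$$\limsup_{n\to\infty}n^{-d}\,\mathbb EN^{\rm BN}(B)\le CL^{d+1}.$$

*If $B$ contains no batch point, the bound improves to $CL^d$. If $\operatorname{int}B$ contains a batch point, the limit inferior is at least $cL^{d+1}$ for all large $L$.*

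*Proof.* Fix $C_0\ge2$ with $\Lambda_\ell\le C_0^{\ell}$. By Lemma 11, each summand in Lemma 10 is at most $C\min(C_0^L,1/\rho(x))$. For $\ell=0$ this holds because $B$ is bounded. In polar coordinates around the projection of $x_i$ onto $\mathcal S$,

$$\int_B\min\bigl(C_0^L,\|x-x_i\|^{-1}\bigr)^ddx\le CL .$$

Summing over $i$ proves the first claim. If $B$ avoids the batch, then $\rho$ is bounded below on $B$, which proves the second. No vertex of a regular simplex is its centroid, so the last claim follows from Theorem 8. ∎

## 5 Discussion

An input at distance $\rho$ from a batch point follows that point for about $\log(1/\rho)$ layers. After it separates, its gradients have size $\Lambda_\ell$, while its pre-activations have size at most a constant times $\Lambda_\ell\rho$. Each late unit thus contributes switching sets with density at least of order $1/\rho$. Every dyadic shell around the batch point then contributes at least order $(nL)^d$ regions, and the number of such shells is proportional to $L$.

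Lemma 11 explains why exploding gradients need not give exponentially many regions. Frozen statistics normalize the batch but do not control other inputs. For an equidistant batch, those inputs escape at the same exponential rate as their gradients.

Qi et al. observe that a single BN layer at the standard initialization is central and has few regions. Theorem 8 shows that, at sufficient depth and width, the same initialization has a larger expected count than every symmetric baseline.

## 6 Limitations

**Training dynamics.** We bypass the two layerwise hypotheses of Qi et al. and do not prove them. Corollary 9 requires a bounded loss and a positive temperature, and its constant deteriorates as the temperature decreases. Plain SGD and Adam are not covered.

**Model and constants.** The proofs use Gaussian BN weights, symmetric shifts and a positively homogeneous activation with two pieces. The constants depend on the batch and the window. We give no numerical value for the depth at which the BN count overtakes the baseline.

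**Scope of the upper bound.** Theorem 12 shows that the exponent in Theorem 8 is optimal under the assumptions of that theorem. It treats equidistant batches with $s>0$ in the wide limit. Other batches may give faster growth.

## 7 Conclusion

In a fixed window around a batch point other than the centroid, a sufficiently deep and wide random BN network has at least $c\,n^dL^{d+1}$ affine regions in expectation. Symmetric networks without BN have $O(n^dL^d)$. The comparison holds at finite width, survives Gibbs-preserving training, and rests on a lower bound whose depth exponent is optimal. Extending it to noiseless training, and determining the growth rate for every batch, remain open.
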